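# A Characterization of the Dirichlet Distribution with Global Independence in Only One Network

Claude

*Autonomous unpublished manuscript*

## Abstract

The Geiger–Heckerman characterization of the Dirichlet distribution assumes global and local parameter independence in two equivalent networks. We delete global independence from one network and find all priors that remain, for tables of every size and with no regularity assumptions. A Dirichlet prior is still forced, constants aside, when the deleted assumption is replaced by the vanishing of $k-1$ covariances, where $k$ is the number of rows.

## 1 Introduction

Bayesian scores for belief networks usually rest on two assumptions about the prior [SL90]. *Global independence* says that different nodes have independent parameters. *Local independence* says the same of different parent configurations at one node. When equivalent networks share one prior, these assumptions severely restrict that prior.

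Let $u_1$ and $u_2$ be variables with $k\ge2$ and $n\ge2$ values, and let $\theta=\{\theta_{ij}\}$ be their joint probability table. Under the prior, the $\theta_{ij}$ are positive random variables with sum 1. A dot denotes summation over an index. Put $\theta_{j|i}=\theta_{ij}/\theta_{i\cdot}$ and $\theta_{i|j}=\theta_{ij}/\theta_{\cdot j}$.

The network $u_1\to u_2$ has the parameter vectors $\theta_{I\cdot}=(\theta_{i\cdot})_i$ and $\theta_{J|i}=(\theta_{j|i})_j$. The network $u_2\to u_1$ has $\theta_{\cdot J}=(\theta_{\cdot j})_j$ and $\theta_{I|j}=(\theta_{i|j})_i$. The two networks give four assumptions:

- **G1.** $\theta_{I\cdot}$ is independent of $(\theta_{J|1},\dots,\theta_{J|k})$.
- **L1.** $\theta_{J|1},\dots,\theta_{J|k}$ are mutually independent.
- **G2.** $\theta_{\cdot J}$ is independent of $(\theta_{I|1},\dots,\theta_{I|n})$.
- **L2.** $\theta_{I|1},\dots,\theta_{I|n}$ are mutually independent.

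Geiger and Heckerman proved that all four, together with a positive pdf, force a Dirichlet prior [GH95, GH97]. Bobecka and Wesołowski removed the pdf by a method of moments [BW09]. The result has since been extended to other pairs of partitions [SW14] and to decomposable graphs [MW16]. To our knowledge, every published version keeps global independence in both directions.

We determine all priors that satisfy G1, L1 and L2. Apart from degenerate cases, they are Dirichlet tables whose rows have been multiplied by constants, followed by renormalization. The only role of G2 is to make these constants equal, and $k-1$ of its scalar consequences suffice for that. Section 2 states the results, Section 3 treats more than two variables, and Section 4 shows limits to further weakening.

## 2 Background and Technical Summary

Let $G_{ij}$ denote independent gamma variables with shapes $\alpha_{ij}>0$ and scale 1. The table $\{G_{ij}/G_{\cdot\cdot}\}$ is Dirichlet, with pdf proportional to $\prod\theta_{ij}^{\alpha_{ij}-1}$.

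Call $\{W_{ij}\}$ a *gamma table* if each row $i$ either consists of positive constants or has the form $W_{ij}=c_iG_{ij}$, $1\le j\le n$, with a constant $c_i>0$. Its *normalization* is $\{W_{ij}/W_{\cdot\cdot}\}$. If no row is constant, the normalization has the pdf

$$
p(\theta)\propto\Big(\sum_{i=1}^k\frac{\theta_{i\cdot}}{c_i}\Big)^{-\alpha_{\cdot\cdot}}\prod_{i,j}\theta_{ij}^{\alpha_{ij}-1}. \tag{1}
$$

This is a scaled Dirichlet pdf [Di68] with one scale per row.

**Lemma 1** *The normalization of a gamma table satisfies G1, L1 and L2.*

**Proof:** The rows of $W$ are independent, and in each row the sum is independent of the proportions. This gives G1 and L1. The columns are independent too, which gives L2. □

Our main result is the converse.

**Theorem 2** *Let $k,n\ge2$, and let $\theta_{ij}$, $1\le i\le k$, $1\le j\le n$, be positive random variables with sum 1. If G1, L1 and L2 hold, then $\theta$ is distributed as the normalization of a gamma table. In particular, if no $\theta_{J|i}$ is constant, then $\theta$ has the pdf in Eq. 1.*

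**Theorem 3** *Suppose that G1, L1 and L2 hold, and that for a single column $j$,*

$$
\operatorname{Cov}(\theta_{\cdot j},\theta_{i|j})=0,\qquad 1\le i\le k-1. \tag{2}
$$

*Then $\theta$ is Dirichlet or constant.*

Since G2 implies Eq. 2, Theorem 3 contains the main theorem of [GH95] and its density-free form. Lukacs's characterization of the gamma distribution [Lu55] corresponds to the case of Theorem 2 in which $k=2$ and $\theta_{J|2}$ is constant.

**Proof of Theorem 3:** By Theorem 2 we may take $\theta$ to be the normalization of a gamma table $W$. Assume that some row is not constant. Eq. 2 holds for $i=k$ as well, because $\sum_i\theta_{i|j}=1$. Write $Y=W_{\cdot j}$. Then $\theta_{\cdot j}=Y/(Y+Y')$, where $Y'>0$ is independent of column $j$. We use the fact that bounded functions of a nonconstant variable, one strictly increasing and one strictly decreasing, have negative covariance.

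If row $i$ were constant, $\theta_{i|j}=W_{ij}/Y$ would be strictly decreasing in $Y$, while $E[\theta_{\cdot j}\mid Y]$ is strictly increasing. This contradicts Eq. 2.

Hence $W_{ij}=c_iG_{\cdot j}D_i$ for all $i$, where $D$ is Dirichlet and $D$, $G_{\cdot j}$, $Y'$ are independent. Put $T=\sum_ic_iD_i$. Then $\sum_i\theta_{i|j}/c_i=1/T$, and $E[\theta_{\cdot j}\mid T]$ is strictly increasing in $T$. By Eq. 2, $T$ is constant, so the $c_i$ are equal. □

We now outline the proof of Theorem 2, which occupies the appendix. The Mellin transform of a positive random vector $U$ is $E\prod_jU_j^{z_j}$. Let $M_I$, $M_{J|i}$ and $M_{I|j}$ be the transforms of $\theta_{I\cdot}$, $\theta_{J|i}$ and $\theta_{I|j}$. For a purely imaginary matrix $\{z_{ij}\}$ *whose columns sum to zero*, computing $E\prod\theta_{ij}^{z_{ij}}$ in both networks gives

$$
M_I(z_{1\cdot},\dots,z_{k\cdot})\prod_{i=1}^kM_{J|i}(z_{i1},\dots,z_{in})=\prod_{j=1}^nM_{I|j}(z_{1j},\dots,z_{kj}). \tag{3}
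$$

The restriction on the columns is the price of losing G2. It excludes the nonnegative integer exponents on which the method of moments relies.

The main task is to show that each $\theta_{J|i}$ is Dirichlet or constant. For $k\ge3$ we take finite differences of the logarithm of Eq. 3, as in the classical proof of the Darmois–Skitovich theorem [KLR73]. For $k=2$ the two rows carry opposite exponents, and differences cannot separate them. We then use the Wiener–Hopf idea of gluing functions that are holomorphic on opposite sides. This requires a proof that the transforms have no zeros, which is the hardest step.

## 3 Implications for Learning

It was observed in [GH95] that the four assumptions leave a user with one equivalent sample size for the whole table. Theorem 2 shows that giving up G2 does not restore the missing freedom.

Under Eq. 1, $\theta_{J|i}$ is Dirichlet with equivalent sample size $\alpha_{i\cdot}$, and $\ln(\theta_{i\cdot}/\theta_{i'\cdot})$ is distributed as $\ln(c_i/c_{i'})+\ln(G_{i\cdot}/G_{i'\cdot})$. The user can shift the prior log odds of $u_1$. Their spread is still dictated by the confidence placed in the conditional probabilities.

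The same holds for variables $u_1,\dots,u_d$, each with finitely many values and at least two. Let $B$ be the complete network in this order. Let $B_m$ be the equivalent network obtained by reversing the arc $u_m\to u_{m+1}$.

**Theorem 4** *Let $\theta$ be a positive random probability table for $u_1,\dots,u_d$, $d\ge 2$. Suppose that the parameter vectors of $B$ are nonconstant and mutually independent. Suppose also that, for each $m<d$, local independence holds at the node $u_m$ of $B_m$. Then $\theta$ is distributed as the normalization of $\{c_{i_1}G_{i_1\dots i_d}\}$, for positive constants $c_i$ and independent gamma variables of scale 1. If the marginal table of $(u_1,u_2)$ satisfies Eq. 2, then $\theta$ is Dirichlet.*

**Proof:** Fix $m<d$ and a configuration $\pi$ of $u_1,\dots,u_{m-1}$. The table of $(u_m,u_{m+1})$ given $\pi$ satisfies G1, L1 and L2. By Theorem 2, the parameter vector of $u_{m+1}$ given $(\pi,i)$ is Dirichlet, say with parameters $(\alpha_{\pi ij})_j$. The vector $y$ of $u_m$ given $\pi$ has pdf proportional to

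$$
\Big(\sum_iy_i/c_{\pi i}\Big)^{-\alpha_{\pi\cdot\cdot}}\prod_iy_i^{\alpha_{\pi i\cdot}-1}.
$$

For $m\ge2$, the same argument at $m-1$ shows that $y$ is Dirichlet with parameters $(\alpha_{\pi i})_i$. The first factor above is bounded away from $0$ and $\infty$. Comparing the two pdfs therefore gives $\alpha_{\pi i}=\alpha_{\pi i\cdot}$, and then shows that $c_{\pi i}$ does not depend on $i$.

Thus each parameter vector of $B$ has the law it has under the asserted distribution. These vectors are independent in both cases, so the joint laws agree. The last statement follows from Theorem 3. □

So, for any number of variables, global independence is needed in only one network. For $d\ge3$, the results of [GH97, MW16] involve just two networks, but require global independence in both.

## 4 Discussion

One may ask whether G1 or L2 can also be replaced by finitely many moment conditions. Neither can.

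**Proposition 5** *Fix a Dirichlet law for $\theta$ and finitely many bounded measurable functions of $\theta$. For each of (a) and (b) below, there is a law satisfying it that gives these functions their Dirichlet expectations and has a smooth positive pdf not of the form in Eq. 1.*

*(a) L1 and L2 hold.*

*(b) G1 and L1 hold, and any $n-2$ of the vectors $\theta_{I|j}$ are mutually independent.*

**Proof:** For (a), use the coordinates $a_i=\ln(\theta_{in}/\theta_{kn})$, $b_j=\ln(\theta_{kj}/\theta_{kn})$ and $x_{ij}=\ln(\theta_{ij}/\theta_{kn})-a_i-b_j$, where $i<k$ and $j<n$. The vectors $\theta_{J|i}$ are functions of $(b,x)$, and the vectors $\theta_{I|j}$ are functions of $(a,x)$. Add $\partial_{a_1}\partial_{b_1}\chi$ to the pdf, where $\chi$ is smooth with compact support. The laws of $(b,x)$ and $(a,x)$ do not change.

For (b), keep G1 and L1, and add $\prod_{p<q}(\partial_p-\partial_q)\chi$ to the pdf of $\theta_{J|1}$, where $\chi$ is smooth with compact support in the open simplex. The joint law of any $n-2$ coordinates of $\theta_{J|1}$ does not change. Moreover, $\theta_{I|j}$ involves only the $j$th coordinate of $\theta_{J|1}$.

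In both cases the perturbations form an infinite-dimensional space, on which the expectations impose finitely many homogeneous linear constraints. A small nonzero solution keeps the pdf positive. The new pdf equals the Dirichlet pdf on a nonempty open set but not everywhere. Unlike Eq. 1, it is therefore not real analytic. □

In particular, both examples can be made to satisfy Eq. 2. We have not determined whether L1 can be dropped from Theorem 2 for some values of $k$ and $n$.

## Appendix: Proof

For $z\in\mathbb C^n$ we write $z_0=z_1+\dots+z_n$. The unit vectors are $e_1,\dots,e_n$, and vector inequalities are coordinatewise. A *tube* is a set $\{z:\operatorname{Re}z\in\Omega\}$ with $\Omega\subset\mathbb R^n$ open. Put $T_+=\{\operatorname{Re}z>0\}$ and $T_-=-T_+$.

Besides one-variable function theory and basic properties of analytic sets, we use four standard facts.

- **F1** (edge of the wedge [Ru71]). A function that, near $0$, is continuous on $T_+\cup i\mathbb R^n\cup T_-$ and holomorphic on $T_+\cup T_-$ extends holomorphically to a neighborhood of $0$.
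- **F2.** A holomorphic function on a connected tube extends to its convex hull [Ho90, Theorem 2.5.10]. So does a meromorphic function, since meromorphic functions extend to the envelope of holomorphy [KS67].
- **F3** [Ho90]. A closed complex hypersurface in $\mathbb C^n$ is the zero set of an entire function, and its complement is connected and pseudoconvex. On a pseudoconvex domain, $-\ln d_v$ is plurisubharmonic or identically $-\infty$, where $d_v(z)$ is the distance from $z$ to the boundary within the line $z+\mathbb Cv$.
- **F4** (Landau's theorem [Wi41]). The Laplace transform of a positive measure is singular at each finite endpoint of its interval of convergence.

### Preliminary Lemmas

Call a list $a_1,\dots,a_r\in\mathbb R^n$, $r\ge2$, *annihilating* if each of the linear forms $z_0,z_1,\dots,z_n$ vanishes at some member of the list. Take such a list and a point $x$ for which all the points $x^\sigma=x+\sum_{m\in\sigma}a_m$, $\sigma\subset\{1,\dots,r\}$, are positive. Define

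$$
DF(\zeta)=\sum_\sigma(-1)^{|\sigma|}F(\zeta x^\sigma). \tag{4}
$$

If $F$ is a function of just one of $z_0,\dots,z_n$, the terms cancel in pairs and $DF=0$. Logarithms of transforms are always the branches that vanish at $0$.

**Lemma 6** *Let $U$ be a positive random probability vector in $\mathbb R^n$, $n\ge2$, with Mellin transform $M$. Suppose that, for every operator $D$ as in Eq. 4, $D\ln M(\zeta)=0$ for all small imaginary $\zeta$. Then $U$ is Dirichlet or constant.*

**Proof:** The products of $M(\zeta x^\sigma)$ over even $|\sigma|$ and over odd $|\sigma|$ are holomorphic for $\operatorname{Re}\zeta>0$ and continuous up to the boundary. They agree on a boundary segment, so they agree at $\zeta=1$. Shrinking the $a_m$ gives $\partial_{a_1}\cdots\partial_{a_r}\ln M=0$ on the positive orthant.

The lists $(e_j,e_l,e_p-e_q)$ with $j\ne l$ show that $\partial_j\partial_l\ln M(x)$ depends only on $x_0$. The lists $(e_j,e_l-e_p)$ with $j,l,p$ distinct show that it is the same for all pairs $j\ne l$. Hence $\ln M(x)=\sum_{j=0}^nC_j(x_j)$ for smooth functions $C_j$. It follows that

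$$
M(x+e_j)/M(x)=b_j(x_j)/b_0(x_0)
$$

for positive smooth functions $b_0,\dots,b_n$.

We finish as in Johnson's sufficientness argument [Za82]. The ratios sum to 1, so $\sum_{j\ge1}b_j(x_j)=b_0(x_0)$. Differentiation shows that all the $b_j'$ equal one constant $\gamma$, and $\gamma\ge0$ by positivity. Thus

$$
\frac{M(x+e_j)}{M(x)}=\frac{\alpha_j+\gamma x_j}{\alpha_1+\dots+\alpha_n+\gamma x_0}.
$$

Letting $x_j\to0$ shows that $\alpha_j>0$, and the identity extends by continuity to $x\ge0$. It determines all moments of the bounded vector $U$. They are those of a constant if $\gamma=0$, and of the Dirichlet law with parameters $\alpha_j/\gamma$ otherwise. □

A set $Z$ is *invariant along* $v$ if $Z+\mathbb Cv=Z$.

**Lemma 7** *Let $Z$ be a nonempty closed hypersurface in $\mathbb C^n$.*

*(i) If $Z$ misses a connected tube, it misses its convex hull. In particular, if $Z$ misses $\{\operatorname{Re}z<\beta\}$ for some $\beta\in(0,\infty]^n$, then $Z$ meets $T_+$.*

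*(ii) If $Z$ misses $O+\mathbb Cv$ for a nonempty open set $O$, then $Z$ is invariant along $v$.*

**Proof:** For (i), write $Z=\{g=0\}$ with $g$ entire and apply F2 to $1/g$. The tube $T_+\cup\{\operatorname{Re}z<\beta\}$ is connected and has convex hull $\mathbb C^n$.

For (ii), apply F3 to the complement of $Z$. The function $-\ln d_v$ equals $-\infty$ on $O$, hence everywhere. So a line in direction $v$ that contains a point outside $Z$ misses $Z$. □

### The Solution for Three or More Rows

Let $k\ge3$, and let $p,q\in i\mathbb R^n$ be small. In Eq. 3 take the first three rows to be $p+q$, $-p$, $-q$, and the others zero. Taking logarithms gives

$$
\ln M_{J|1}(p+q)=g_1(p)+g_2(q)+\sum_{j=0}^nh_j(p_j,q_j)
$$

for some functions $g_1,g_2,h_j$.

Given $D$, substitute $q=\zeta\sum_{m\in\sigma\setminus\{1\}}a_m$ and $p=\zeta x^\sigma-q$, and form the alternating sum over $\sigma$. The term $g_1$ does not depend on whether $2\in\sigma$, and $g_2$ does not depend on whether $1\in\sigma$. If the form $z_j$ vanishes at $a_m$, then $h_j$ does not depend on whether $m\in\sigma$. So the right side cancels.

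By Lemma 6, $\theta_{J|1}$ is Dirichlet or constant. By symmetry, so is every $\theta_{J|i}$.

### Analyticity from Independence

In this section and the next, $k=2$. Put $S=\theta_{1\cdot}/\theta_{2\cdot}$, $U=\theta_{J|1}$, $V=\theta_{J|2}$ and $X_j=\theta_{1j}/\theta_{2j}=SU_j/V_j$. Then $S,U,V$ are independent, and so are $X_1,\dots,X_n$. Define

$$
M(z)=E\prod_jU_j^{z_j},\quad N(z)=E\prod_jV_j^{-z_j},\quad \rho(s)=ES^s,\quad\psi_j(s)=EX_j^s .
$$

Then $M$ is holomorphic on $T_+$, and continuous and bounded by 1 on its closure. The same is true of $N$ on $T_-$. We have

$$
\rho(z_0)M(z)N(z)=\prod_{j=1}^n\psi_j(z_j) \tag{5}
$$

for imaginary $z$, and also for real $z$ as an identity in $(0,\infty]$. Since $U$ and $V$ are probability vectors,

$$
M(z)=\sum_{j=1}^nM(z+e_j),\qquad N(z)=\sum_{j=1}^nN(z-e_j). \tag{6}
$$

Exchanging the two rows exchanges $M(z)$ and $N(-z)$.

**Lemma 8** *For some $\epsilon>0$, all the moments $EU_j^{-\epsilon}$ and $EV_j^{-\epsilon}$ are finite.*

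**Proof:** Fix indices $j\ne p$. For $l\ne j$ put

$$
F_l(b;s,t)=\frac{M(b+se_j+te_l)}{M(b+se_j)},\qquad
H_l(h,s,t)=\frac{F_l(he_p;s,t)\,F_l(he_j;0,t)}{F_l(he_p;0,t)\,F_l(he_j;s,t)} .
$$

If $M$ is replaced by a function of just one of $z_0,\dots,z_n$, the expression $H_l$ becomes 1. By Eq. 5, for small imaginary $(h,s,t)$, $H_l$ is therefore the reciprocal of the same expression formed from $N$. By F1, $H_l$ extends holomorphically to a neighborhood of $0\in\mathbb C^3$.

Fix a small real $h>0$, and let $F(s,t)=F_l(he_p;s,t)$. By its definition, $F$ is bounded and holomorphic on
$$\{|s|<h,\ \operatorname{Re}s>0\}\times\{\operatorname{Re}t>0\}.$$
Now solve the definition of $H_l$ for $F$. The factor $F_l(he_j;s,t)$ involves $s$ only through $h+s$, which has positive real part for $|s|<h$. So $F$ also extends to a bounded holomorphic function on
$$\{|s|<h\}\times\{|t|<h,\ \operatorname{Re}t>0\}.$$

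Expand $F=\sum_mc_m(t)(s-h/4)^m$. Cauchy's estimates give $|c_m(t)|\le C(4/h)^m$ for $\operatorname{Re}t>0$, with an extra factor $3^{-m}$ when also $|t|<h$. By the two-constants theorem, $|c_m(1)|\le C(4/h)^m3^{-\omega m}$, where $\omega>0$ does not depend on $m$. Hence $F(s,1)$ extends holomorphically to $s=0$.

Let $\mu(s)=E[U_p^hU_j^s]$. Eq. 6 gives

$$
\mu(s)\Big(1-\sum_{l\ne j}F_l(he_p;s,1)\Big)=\mu(s+1).
$$

At $s=0$ the bracket equals $\mu(1)/\mu(0)>0$. So $\mu$ is holomorphic at $0$, and F4 gives $E[U_p^hU_j^{-\epsilon}]<\infty$ for some $\epsilon>0$.

This holds for every $p\ne j$, and some coordinate of $U$ is always at least $1/n$. Therefore $EU_j^{-\epsilon}<\infty$ for small $\epsilon$. The claim for $V$ follows by symmetry. □

Eq. 5 at the real points $z=s(e_j-e_l)$ now shows that each $\psi_j$ is finite near $0$. The same then follows for $\rho$. Choose $\delta>0$ so small that:

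- $M$ is bounded and holomorphic on $T_+^\delta=\{\operatorname{Re}z>-\delta\}$;
- $N$ is bounded and holomorphic on $T_-^\delta=-T_+^\delta$;
- $\rho$ and all $\psi_j$ are holomorphic for $|\operatorname{Re}s|<2n\delta$.

With $\psi_0=1/\rho$, Eq. 5 continues to $T_+^\delta\cap T_-^\delta$ as

$$
M(z)N(z)=\prod_{j=0}^n\psi_j(z_j). \tag{7}
$$

**Lemma 9** *$M$ and $N$ extend meromorphically to $\mathbb C^n$, and $\psi_0,\dots,\psi_n$ extend meromorphically to $\mathbb C$.*

**Proof:** On the strip $|\operatorname{Re}s|<n\delta$, write $\psi_j=A_jB_j$, with $A_j$ meromorphic for $\operatorname{Re}s>-n\delta$ and $B_j$ meromorphic for $\operatorname{Re}s<n\delta$. To do so, remove the zeros and poles in the strip by Weierstrass products. Then split the logarithm of what remains by solving the additive Cousin problem for the two half-planes.

By Eq. 7, the two expressions

$$
P(z)=\frac{M(z)}{\prod_{j=0}^nA_j(z_j)}=\frac{\prod_{j=0}^nB_j(z_j)}{N(z)}
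$$

define a meromorphic function on $T_+^\delta\cup T_-^\delta$. By F2 it extends to $\mathbb C^n$. With $R_j(s)=A_j(s+1)/A_j(s)$, Eq. 6 becomes

$$
R_0(z_0)\sum_{j=1}^nR_j(z_j)P(z+e_j)=P(z). \tag{8}
$$

Given $L>0$, fix $z_2,\dots,z_n$ with real parts above $L$. Choose them generically, so that all the factors in Eq. 8 restrict to meromorphic functions of $z_1$ that are not identically zero. Solving for $R_1$ continues it to $\operatorname{Re}z_1>-L$.

Thus $R_1$, and likewise $R_2,\dots,R_n$, are meromorphic on $\mathbb C$. By Eq. 8, so is $R_0$. The relation $A_j(s)=A_j(s+1)/R_j(s)$ continues each $A_j$ to $\mathbb C$. The symmetric argument, using $N$ and $1/P$, continues each $B_j$. The lemma follows. □

For $1\le j\le n$ let $\beta_j=\sup\{s\in\mathbb R:EX_j^s<\infty\}\in(0,\infty]$. By Eq. 5, $E\prod_jV_j^{-x_j}<\infty$ for $0\le x<\beta$. So $N$ is holomorphic on $\{\operatorname{Re}z<\beta\}$. If $\beta_j<\infty$, then $\psi_j$ has a pole at $\beta_j$, by F4 and Lemma 9.

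### The Binary Solution

A *zero* or *pole* of a meromorphic function on $\mathbb C^n$ now means an irreducible hypersurface along which its order is positive or negative, respectively. Call a hypersurface *flat* if it is a hyperplane $\{\lambda\cdot z=c\}$ with $\lambda$ real and $c\in\mathbb C$.

Our functions satisfy the hypotheses of the next lemma. We state it abstractly to allow induction on $n$.

**Lemma 10** *Let $n\ge1$ and $\beta\in(0,\infty]^n$. Let $M,N$ be meromorphic on $\mathbb C^n$ and $\psi_0,\dots,\psi_n$ meromorphic on $\mathbb C$, none identically zero. Suppose that:*

*(a) $M$ is bounded and holomorphic on $T_+$, and positive at the real points of $T_+$;*

*(b) $N$ is holomorphic on $\{\operatorname{Re}z<\beta\}$, and $N(z)=\sum_{j=1}^nN(z-e_j)$;*

*(c) Eq. 7 holds, and $\psi_j$ has a pole at $\beta_j$ whenever $j\ge1$ and $\beta_j<\infty$.*

*Then every zero of $M$ is flat.*

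**Proof:** For $n=1$ there is nothing to prove. Let $n\ge2$, assume the lemma for $n-1$, and suppose that $Z$ is a zero of $M$ that is not flat.

The right side of Eq. 7 has only flat zeros and poles. So a translate of $Z$ is a zero of $M$ exactly when it is a pole of $N$. Call such a translate *singular*; $Z$ itself is one. A singular translate misses $\{\operatorname{Re}z<\beta\}$, and hence meets $T_+$ by Lemma 7(i).

Let $K=\{j:\beta_j<\infty\}$. By Lemma 7(ii), $Z$ is invariant along $e_j$ for every $j\notin K$. In particular $K\neq\emptyset$. We regard $\mathbb R^K$ as a coordinate subspace of $\mathbb R^n$.

*Step 1: $Z$ is not invariant along any nonzero $v\in\mathbb R^K$.*

Suppose it is, and pick $l$ with $v_l\ne0$. Let $\Pi=\{z_l=\beta_l\}$, and let $z'$ and $\beta'$ denote $z$ and $\beta$ without coordinate $l$. Put $\Pi_-=\{z\in\Pi:\operatorname{Re}z'<\beta'\}$.

No pole of $N$ other than $\Pi$ meets $\Pi_-$. Indeed, $z_l$ would be nonconstant on each local branch of such a pole. By the open mapping theorem, the pole would then enter $\{\operatorname{Re}z<\beta\}$.

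Let $\nu\ge1$ be the order of the pole of $\psi_l$ at $\beta_l$. By (a), $M$ has order zero along $\Pi$. So $N$ has a pole of order $\nu$ there. Define

$$
M'=M|_\Pi,\qquad N'=\big((z_l-\beta_l)^\nu N\big)\big|_\Pi .
$$

These are nonzero meromorphic functions of $z'$, and $M'$ satisfies (a). The function $N'$ is holomorphic on $\Pi_-$. Multiply the recurrence in (b) by $(z_l-\beta_l)^\nu$ and restrict to $\Pi_-$. The term $N(z-e_l)$ is holomorphic there and drops out, so $N'$ satisfies (b). Treating Eq. 7 in the same way gives (c), with a constant multiple of $\psi_0(\beta_l+s)$ in place of $\psi_0(s)$.

The set $Z'=Z\cap\Pi$ satisfies $Z=Z'+\mathbb Cv$, so it is an irreducible hypersurface of $\Pi$. It misses $\Pi_-$, and so it meets $\{\operatorname{Re}z'>0\}$ by Lemma 7(i). There $M$ is holomorphic and vanishes on $Z$. Hence $Z'$ is a zero of $M'$. By induction $Z'$ is flat. Since $v$ is real, $Z$ is flat, a contradiction.

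*Step 2: if $Y$ is singular and $l\in K$, then $Y+pe_l$ is not singular for some integer $p\ge1$.*

Suppose otherwise, and take $z\in Y\cap T_+$. The function $s\mapsto M(z+se_l)$ is bounded and holomorphic on a half-plane containing $\operatorname{Re}s\ge0$, and vanishes at all positive integers. By the Blaschke condition it vanishes identically.

If $z$ lies on no other zero of $M$, it follows that $z+se_l\in Y$ for small $s$. Such points $z$ form a nonempty open subset of $Y$. Write $Y=\{g=0\}$ with $g$ entire. The identity theorem, applied first in $s$ and then on the irreducible set $Y$, gives $g(z+se_l)=0$ for all $s\in\mathbb C$ and $z\in Y$. So $Y$, and with it $Z$, is invariant along $e_l$. This contradicts Step 1.

*Step 3: if $Y$ is singular and $l\in K$, then $Y-w$ is singular for some*

$$
w=\sum_{j\in K\setminus\{l\}}m_j(e_j-e_l), \tag{9}
$$

*where the $m_j$ are nonnegative integers, not all zero.*

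Take $p$ from Step 2, and write $\tau_jN(z)=N(z-e_j)$. The shifts commute, so (b) gives

$$
\Big(1-\sum_{j\notin K}\tau_j\Big)^pN=\Big(\sum_{j\in K}\tau_j\Big)^pN .
$$

The hypersurface $Y+pe_l$ is not a pole of $N$, and it is invariant along $e_j$ for $j\notin K$. So it is not a pole of the left side. It is a pole of the term $\tau_l^pN$ on the right. It must therefore be a pole of another term $N(z-m)$, where $m\ne pe_l$ is a nonnegative integer vector in $\mathbb R^K$ with sum $p$. Take $w=m-pe_l$.

*Step 4: the contradiction.*

Let $\Omega=\{x\in\mathbb R^K:Z\text{ misses }T_-+x\}$. This set is closed, contains $0$, and is convex by Lemma 7(i). Its recession cone
$$\mathcal C=\{v:tv\in\Omega\text{ for all }t\ge0\}$$
is closed and convex. It contains no line, by Lemma 7(ii) and Step 1. Hence there is $\lambda\in\mathbb R^K$ with $\lambda\cdot v<0$ for all nonzero $v\in\mathcal C$.

Choose $l\in K$ with $\lambda_l$ minimal, and apply Step 3 repeatedly with this $l$, starting from $Z$. We obtain singular translates $Z-w^{(r)}$, where $w^{(r)}$ is a sum of $r$ vectors of the form in Eq. 9. Thus

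$$
w^{(r)}\in\Omega,\qquad \lambda\cdot w^{(r)}\ge0,\qquad w^{(r)}_l\le-r .
$$

A limit point $v$ of $w^{(r)}/\|w^{(r)}\|$ is a nonzero member of $\mathcal C$ with $\lambda\cdot v\ge0$. This contradicts the choice of $\lambda$. □

We return to the transforms of $U$ and $V$.

**Lemma 11** *$M$ vanishes nowhere on $T_+^\delta$, and $N$ vanishes nowhere on $T_-^\delta$.*

**Proof:** Suppose that $M(w)=0$ with $w\in T_+^\delta$. By Lemma 10, $w$ lies on a zero $Z=\{\lambda\cdot z=c\}$ of $M$, with $\lambda\ne0$ real.

We may take $\lambda\ge0$. This is clear if $Z$ is a level set of one of $z_0,\dots,z_n$. Otherwise Eq. 7 makes $Z$ a pole of $N$. It then misses $T_-$, which is impossible if $\lambda$ has entries of both signs.

For every real $y\perp\lambda$ we have

$$
0=M(w+iy)=E\Big[e^{iy\cdot\ln U}\prod_jU_j^{w_j}\Big].
$$

Consider the finite complex measure with density $\prod_ju_j^{w_j}$ relative to the law of $U$. By Fourier uniqueness, its image is zero under the map that sends $u$ to the projection of $\ln u$ on $\lambda^\perp$. This continuous map is injective on the open simplex, because $\sum_ju_je^{t\lambda_j}$ is strictly increasing in $t$. So the measure itself is zero, although its density never vanishes. This is a contradiction. The claim for $N$ follows by symmetry. □

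We can now verify the hypothesis of Lemma 6. By Lemma 11, $\ln M$ and $\ln N$ are holomorphic on $T_+^\delta$ and $T_-^\delta$ respectively. Their real parts are bounded above.

Fix $D$ as in Eq. 4. For some $\epsilon>0$, $D\ln M$ is holomorphic for $\operatorname{Re}\zeta>-\epsilon$, and $-D\ln N$ is holomorphic for $\operatorname{Re}\zeta<\epsilon$. By Eq. 7 they agree near $0$. Together they define an entire function $\Phi$.

By Carathéodory's inequality, a holomorphic function on $\operatorname{Re}\zeta>-\epsilon$ whose real part is bounded above is $O(1+|\zeta|^2)$ on $\operatorname{Re}\zeta\ge0$. Apply this to each $\ln M(\zeta x^\sigma)$ and each $\ln N(-\zeta x^\sigma)$. It follows that $\Phi$ is a polynomial.

For real $\zeta\ge0$, Jensen's inequality gives

$$
\zeta\,E[x^\sigma\cdot\ln U]\le\ln M(\zeta x^\sigma)\le0,
$$

and the expectation is finite by Lemma 8. So $\Phi$ has degree at most 1. On the other hand, $D$ annihilates affine functions because $r\ge2$, so $\Phi(\zeta)=O(\zeta^2)$ at $0$. Hence $\Phi=0$.

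By Lemma 6, $U$ is Dirichlet or constant. By symmetry, so is $V$.

### The Joint Distribution

For every $k\ge2$ we now know that each $\theta_{J|i}$ is Dirichlet or constant. Choose a gamma table $W$ whose row proportions have the same laws. Its normalization satisfies Eq. 3 by Lemma 1, with the same functions $M_{J|i}$. Denote its other transforms by $\tilde M_I$ and $\tilde M_{I|j}$.

Let $p,q\in i\mathbb R^k$ be small vectors with zero sums. In both versions of Eq. 3, take $p$ and $q$ as the first two columns and zero for the rest. Dividing one version by the other, with $\chi=M_I/\tilde M_I$, gives

$$
\chi(p+q)=\frac{M_{I|1}(p)}{\tilde M_{I|1}(p)}\cdot\frac{M_{I|2}(q)}{\tilde M_{I|2}(q)}=\chi(p)\chi(q).
$$

The second equality follows from the first by setting $q=0$ and $p=0$ in turn. The function $\chi$ is continuous and satisfies $\chi(-p)=\overline{\chi(p)}$. Hence $\chi(p)=\prod_ic_i^{p_i}$ near $0$, for some constants $c_i>0$.

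It follows that the characteristic functions of

$$
\Big(\ln\frac{\theta_{i\cdot}}{\theta_{k\cdot}}\Big)_{i<k}\qquad\text{and}\qquad\Big(\ln\frac{c_iW_{i\cdot}}{c_kW_{k\cdot}}\Big)_{i<k}
$$

agree near $0$. The second vector has a finite moment generating function near $0$. So the two vectors have the same moments, and these moments determine the law.

Thus $\theta$ and the normalization of the gamma table $\{c_iW_{ij}\}$ give the same law to each of $\theta_{I\cdot},\theta_{J|1},\dots,\theta_{J|k}$. By G1, L1 and Lemma 1, these vectors are mutually independent in both cases. The two tables therefore have the same distribution, which proves Theorem 2. □
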